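# On a Counting Proof of the Greedy Guarantee for Optimal Weighted Lobbying

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erdélyi, Hemaspaandra, Rothe, and Spakowski [EHRS07] proved that, for nonnegative prices, a greedy algorithm approximates optimal weighted lobbying within the harmonic number $H_{D_0}$, where $D_0$ is the total number of missing votes. We reprove this by counting. Each voter of price $p$ in an optimal solution supplies coins worth $p, p/2, p/3, \ldots$, and when $D$ votes are missing, the $D$th most valuable coin pays for the next one. The proof needs no averaging, no estimate of differences of harmonic numbers, and no duality. With no additional step it gives the sharper known ratio $H_\Delta$, where $\Delta$ is the largest number of useful votes that one voter can provide. It also proves Wolsey's harmonic bound for integer-valued submodular cover.

We further give a short direct proof of the result of [EHRS07] that average polynomial time under the standard uniform distribution implies a frequently self-knowingly correct polynomial-time algorithm.

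# 1 Introduction

Many questions in computational social choice ask how cheaply an outside agent can change a collective decision. In the lobbying problem of Christian et al. [CFRS06], $m$ voters vote on $n$ referenda. An agent called The Lobby wants to obtain a prescribed outcome in every referendum by buying few voters. Christian et al. showed that this problem is W[2]-complete when parameterized by the number of voters bought.

Erdélyi et al. [EHRS07] gave the voters nonnegative prices and studied the algorithm that always buys a voter of least price per useful vote. Their Theorem 2.2, which is our main subject, bounds its approximation ratio by $H_{D_0}$. Here $D_0$ is the number of votes The Lobby initially lacks, $H_k=1+1/2+\cdots+1/k$, and $H_0=0$. Bredereck et al. [BCH+14] later gave a greedy logarithmic approximation for unit prices as part of a multivariate study of lobbying.

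The analysis of such algorithms goes back to the work of Johnson [Joh74], Lovász [Lov75], and Chvátal [Chv79] on set cover. Two kinds of proof apply to lobbying. The first averages over an optimal solution to bound the price of each vote, and then compares the resulting sum with a harmonic number. This is the method of [EHRS07]. Its textbook form (see [WS11, Section 1.6] for set cover) is the simplest earlier proof we know of the ratio $H_{D_0}$.

The second kind works harder and obtains $H_\Delta$, where $\Delta\le\min(n,D_0)$ is the largest number of useful votes held by one voter. This bound follows from Wolsey's theorem on submodular cover [Wol82]; see also Dobson [Dob82]. Wolsey's proof uses linear programming duality, as does the multicover analysis of Rajagopalan and Vazirani [RV98]. Combinatorial proofs redistribute the greedy payments among the members of an optimal solution. See Wan et al. [WDPW10] and, for a recent treatment of unit-price domination problems, Dijkstra, Zverovich, and Gagarin [DZG26].

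We give an argument that needs neither of the two estimates in the first kind of proof and reaches the conclusion of the second. It sorts the quotients $p/k$, where $p$ ranges over the prices in an optimal solution, and compares the greedy payments with this one list. The bounds are not new, and neither are the quotients. They occur, one set at a time, in Chvátal's analysis, and they are the summands of the Rosenthal potential that Gupta, Lee, and Li [GLL23] use for local search. Ranking such quotients in a common list is the D'Hondt rule of apportionment. Our contribution is the use of that ranking to analyze the greedy algorithm, which we have not seen elsewhere.

Section 2 contains the proof and compares it with the earlier ones. Section 3 treats the theorem of [EHRS07] on frequency of correctness, which is independent of the lobbying result. We do not address that paper's results on junta distributions.

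# 2 Approximating Optimal Weighted Lobbying by Counting

## 2.1 The Weighted Lobbying Problem

An instance consists of a matrix $V\in\{0,1\}^{m\times n}$, nonnegative rational prices $p_1,\ldots,p_m$, and a target vector in $\{0,1\}^n$. Rows are voters and columns are referenda. The Lobby may rewrite the rows it buys, and it needs a strict majority for the target value in every column. After complementing columns where necessary, the target is $1^n$.

Call a set $I$ of rows *feasible* if filling those rows with ones gives every column a strict majority of ones. Write $p(I)=\sum_{i\in I}p_i$, and let OPT be the least price of a feasible set.

The following quantities refer to the current matrix, which changes as the algorithm runs.

- The *deficit* $d_j$ is the number of further ones that column $j$ needs for a strict majority. The total deficit is $D=\sum_j d_j$.
- A zero is *useful* if its column has positive deficit. The number of useful zeros in row $i$ is $u_i$.

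Let $D_0$ and $\Delta$ be the initial values of $D$ and $\max_i u_i$. The useful zeros of a row lie in distinct columns of positive deficit, and no deficit exceeds $\lceil (m+1)/2\rceil$. Hence

$$\Delta\le\min(n,D_0)\qquad\text{and}\qquad D_0\le n\left\lceil\frac{m+1}{2}\right\rceil. \tag{1}$$

## 2.2 The Greedy Algorithm and its Analysis

Figure 1 restates the algorithm of [EHRS07]. Ties may be broken arbitrarily.

> 1. **Input:** The matrix $V$ and the prices $p_1,\ldots,p_m$.
> 2. **Initialize:** $X\leftarrow\emptyset$.
> 3. **While $D>0$ do**
>    - Among the rows with a useful zero, choose a row $g$ minimizing $p_g/u_g$.
>    - Add $g$ to $X$ and turn its useful zeros into ones.
> 4. **Output:** $X$.

*Figure 1: The greedy lobbying algorithm*

A column of positive deficit contains a zero, so a choice is always available. A pass through the loop lowers $D$ by exactly $u_g$. No $u_i$ ever increases, so $u_i\le\Delta$ throughout and no row is bought twice. The algorithm thus returns a feasible set after at most $m$ passes, each taking polynomial time.

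**Theorem 2.1** *On every instance with nonnegative prices, the algorithm of Figure 1 returns a set $X$ with $p(X)\le H_\Delta\cdot\mathrm{OPT}$. In particular, if $D_0\ge1$, its approximation ratio is at most*

$$H_\Delta\;\le\;\sum_{k=1}^{D_0}\frac1k\;\le\;1+\ln D_0\;\le\;1+\ln\left(n\left\lceil\frac{m+1}{2}\right\rceil\right).$$

**Proof.** Let $I$ be an optimal set of rows. For each $i\in I$, take $\Delta$ coins, worth $p_i,\,p_i/2,\,\ldots,\,p_i/\Delta$. Sort all these coins by value, $c_1\ge c_2\ge\cdots$. Together they are worth $H_\Delta\cdot\mathrm{OPT}$.

Consider the start of a pass, with total deficit $D$ and chosen row $g$. The algorithm has only added ones, so filling the rows of $I$ with ones would still win every column. Thus these rows still have at least $d_j$ zeros in each column $j$, and so

$$\sum_{i\in I}u_i\ge D. \tag{2}$$

By the choice of $g$, each of the first $u_i$ coins of row $i$, namely $p_i,\ldots,p_i/u_i$, is worth at least $p_g/u_g$. By (2), there are at least $D$ such coins. Hence $c_1,\ldots,c_D$ all exist and are worth at least $p_g/u_g$, and the last $u_g$ of them pay for row $g$:

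$$p_g\le c_{D-u_g+1}+\cdots+c_D.$$

The next pass starts with deficit $D-u_g$, so no coin is spent twice. Therefore $p(X)\le H_\Delta\cdot\mathrm{OPT}$. The remaining inequalities follow from (1) and $H_k\le1+\ln k$. ❑

This proves Theorem 2.2 of [EHRS07] in full. Since $\Delta\le n$, the ratio is also at most $1+\ln n$, however many voters there are.

Erdélyi et al. also note a bound that depends on the run of the algorithm, and it can be read off the same list. Suppose row $i$ supplies $a_i$ of the coins $c_1,\ldots,c_D$. If $a_i>0$, one of these is worth at most $p_i/a_i$. Thus $a_ic_D\le p_i$ for every $i\in I$, and summing gives $c_D\le\mathrm{OPT}/D$. If the successive passes flip $\ell_1,\ldots,\ell_s$ zeros, we obtain their bound

$$p(X)\le\mathrm{OPT}\cdot\sum_{t=1}^{s}\frac{\ell_t}{D_0-(\ell_1+\cdots+\ell_{t-1})}.$$

Their tight example, summarized in Table 1, shows that nearly the whole value of the coins can be needed.

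| Row | Columns containing a zero | Price |
|---|---|---|
| $i$, for $1\le i\le n$ | only $i$ | $1/i$ |
| $n+1$ | all | $1+\epsilon$ |
| $n+1+i$, for $1\le i\le n$ | all except $i$ | $2$ |

*Table 1: The example of [EHRS07], with $\epsilon>0$*

Every column has deficit one, so $\Delta=D_0=n$. When columns $1,\ldots,t$ remain to be won, row $t$ costs $1/t$ per useful zero and every other available row costs more. The algorithm therefore buys rows $n,n-1,\ldots,1$ and pays $H_n$. Row $n+1$ alone is feasible and costs $1+\epsilon$.

## 2.3 Submodular Cover, and a Comparison of Proofs

The proof used three facts about the problem: the $u_i$ are integers between $0$ and $\Delta$, a pass lowers $D$ by $u_g$, and (2) holds. These facts hold more generally. Recall that a set function $f$ is *submodular* if $f(A\cup\{i\})-f(A)\ge f(B\cup\{i\})-f(B)$ whenever $A\subseteq B$ and $i\notin B$.

**Theorem 2.2 ([Wol82])** *Let $f$ be a nondecreasing, integer-valued, submodular function on the subsets of a finite nonempty set $N$, with $f(\emptyset)=0$. Let each $i\in N$ have a price $p_i\ge0$, and put $\Delta=\max_i f(\{i\})$. Starting from $X=\emptyset$ and until $f(X)=f(N)$, add to $X$ an element minimizing $p_i/u_i$ among those with $u_i=f(X\cup\{i\})-f(X)>0$. Then $p(X)\le H_\Delta\cdot p(I)$ for every $I\subseteq N$ with $f(I)=f(N)$.*

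**Proof.** Put $D=f(N)-f(X)$. Adding $g$ lowers $D$ by $u_g$. Monotonicity and submodularity give $0\le u_i\le\Delta$ and $\sum_{i\in I}u_i\ge f(X\cup I)-f(X)=D$. In particular, a choice is available whenever $D>0$. The coins of $I$ now pay for $X$ exactly as in the proof of Theorem 2.1. ❑

Some form of (2) also underlies the earlier proofs. The difference lies in what follows it.

The averaging proof first derives $p_g/u_g\le\mathrm{OPT}/D$. In [EHRS07] this is the core of Lemma 2.1 and its footnote. In textbooks it comes from the inequality $\min_i a_i/b_i\le\sum_i a_i/\sum_i b_i$. The proof then bounds $u_g/D$ by $H_D-H_{D-u_g}$ and sums over the passes. Sorting the coins replaces both estimates. Written tightly, the averaging proof is about as long as ours, so the saving against it is in ingredients more than in lines. It also stops at $H_{D_0}$, because averaging discards the fact that no row has more than $\Delta$ useful zeros.

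The earlier proofs of $H_\Delta$ known to us keep that fact by following each optimal row through the whole run. They do so with a dual solution [Wol82, RV98], or with explicit charges and a proof that the greedy price per vote never decreases. The charges are then compared by summation by parts (see, e.g., the argument in [ZZKD15, Theorem 5.8]) or by an exchange argument [DZG26, Lemmas 2–4]. As [DZG26] explains, optimal elements that the algorithm has already bought need special care there. Our proof looks at one pass at a time and never asks which row a spent coin came from. A row already bought has $u_i=0$ and needs no separate case.

# 3 From Average Polynomial Time to Frequent Correctness

The *standard uniform distribution* gives each binary string $x$ of length $n\ge1$ the weight $\mu(x)=1/(n(n+1)2^n)$. Let $f$ be a function on binary strings. We use the following three notions.

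- Following Levin [Lev86], $(f,\mu)$ is in AvgP if some algorithm computes $f$ in time $t(x)$, where $\sum_{|x|\ge1}\mu(x)\,t(x)^\epsilon/|x|<\infty$ for some $\epsilon>0$.
- Following Impagliazzo [Imp95], a *polynomial-time benign algorithm scheme* for $f$ is an algorithm $\mathcal A(x,\delta)$ that runs in time polynomial in $|x|$ and $1/\delta$ and outputs $f(x)$ or "?". For all $0<\delta<1$ and $n\ge1$, it must output "?" with probability at most $\delta$ under $\mu$ conditioned on $|x|\le n$.
- Following Homan and Hemaspaandra [HH06], an algorithm is *frequently self-knowingly correct* for $f$ if it labels each answer "definitely" or "maybe", every answer labeled "definitely" is correct, and the fraction $q_n$ of length-$n$ inputs labeled "maybe" tends to zero.

The next statement combines Theorem 3.1 and Corollary 3.2 of [EHRS07]. For benign schemes we keep their algorithm and shorten the calculation. For AvgP we use the standard device of truncating a computation, as in [Imp95], without passing through benign schemes.

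**Theorem 3.1 ([EHRS07])** *Suppose that, under the standard uniform distribution, $f$ has a polynomial-time benign algorithm scheme or is in* AvgP. *Then $f$ has a frequently self-knowingly correct polynomial-time algorithm.*

**Proof.** In each case we run a polynomial-time computation on inputs of length $n\ge1$. If it produces a value, we output that value with "definitely". Otherwise, and on the empty input, we output a fixed value with "maybe".

Given a benign scheme, run $\mathcal A(x,(n+1)^{-3})$. The length-$n$ inputs answered "?" have weight $q_n/(n(n+1))$, and conditioning on $|x|\le n$ can only raise this weight. So $q_n\le n(n+1)/(n+1)^3$, which tends to zero.

Given an AvgP algorithm, fix an integer $k\ge3/\epsilon$ and run the algorithm for $(n+1)^k$ steps. An input on which it fails to finish has $t(x)^\epsilon\ge(n+1)^3$, and so contributes at least $2^{-n}$ to the series defining AvgP. Hence $\sum_n q_n<\infty$, and $q_n$ tends to zero. ❑

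# 4 Conclusions

The greedy guarantee for weighted lobbying with nonnegative prices follows from one count: when $D$ votes are missing, at least $D$ coins of an optimal solution are each worth the current price of a vote or more. This count proves the approximation theorem of Erdélyi et al., its sharpening to $H_\Delta$, and Wolsey's harmonic bound for integer-valued submodular cover. It would be interesting to know whether sorted lists of quotients also simplify the analysis of covering algorithms that improve on the greedy ratio, such as those of [GLL23].
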